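# Iterative algorithms with oscillating parameters for hierarchical variational inequality problems: the critical variation exponent under Hölder error bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the three-step algorithm with regularization of Ceng, Al-Homidan and Ansari for a hierarchical variational inequality. It has a viscosity parameter $\beta_n$ and a hierarchical parameter $\theta_n$, and we ask how fast $\theta_n$ may oscillate. Suppose that the problem is solvable and satisfies a local error bound of order $q\ge1$. For instance, let $\beta_n\asymp n^{-s}$, $\beta_{n+1}/\beta_n\to1$ and $\theta_n\asymp n^{-t}$, where $0<t<s\le1$ and $s<t(1+1/q)$. Let the regularization parameters be summable and, if $q>1$, let the remaining coefficients vary slowly. We prove strong convergence when

$$|\theta_{n+1}/\theta_n-1|=o\big((\beta_n/\theta_n)^{\max\{1,q-1\}}\big),$$

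with a logarithmic loss for $q=2$. For every $q$ and all such $s,t$, convergence can fail in dimension at most three if $o$ is replaced by $O$. For $q=1$, the general form of our theorem contains the strong convergence theorem of those authors. It removes both of their assumptions on the iterates and all variation conditions on the coefficients of the third step.

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $\mathcal E$ be the solution set of the smooth convex problem

$$\min_{x\in C}f(x).\tag{1.1}$$

The gradient-projection mapping of (1.1) is averaged, so (1.1) can be combined with other fixed point constraints [2]. A variational inequality over such a constraint set is called hierarchical; see [3–5]. When its operator is merely monotone, two small parameters are commonly used. One of them, $\theta_n$, multiplies the operator. A smaller one, $\beta_n$, multiplies a contraction that selects one solution.

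Ceng, Al-Homidan and Ansari [1] proposed a method of this kind, algorithm (2.2) below, extending [2, 6]. Their main result [1, Theorem 3.2] gives strong convergence under a linear error bound and the coupling $\theta_n^2=o(\beta_n)$. It assumes that the iterates are bounded and that $\|x_n-z_n\|=o(\theta_n)$. It also imposes variation conditions on all parameters, including

$$|\theta_{n+1}-\theta_n|=o(\beta_n\theta_n^2).$$

Related schemes are treated in [4, 6–10]. Hölder error bounds of order $q$, with the coupling $\theta_n^{1+1/q}=o(\beta_n)$, are used in [8–10]. The usual proof first shows that $\|x_{n+1}-x_n\|=o(\theta_n)$. To our knowledge, the results obtained in this way require at least

$$|\theta_{n+1}-\theta_n|=o(\beta_n\theta_n).\tag{1.2}$$

Recent work on other algorithms [11, 12] gives rates for gap functions and weak convergence, with nonincreasing regularization parameters.

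In this paper, we show that much faster oscillation than (1.2) is permitted, and we find the critical exponent. The relative variation of $\theta_n$ has to be compared with $(\beta_n/\theta_n)^{\max\{1,q-1\}}$. Thus the exponent does not depend on the order of the error bound up to $q=2$, and it grows afterwards. Theorem 3.1 gives convergence below this level, with a logarithmic loss at $q=2$. It assumes solvability, a local error bound, a blockwise form of the above coupling, standard conditions on $\beta_n$ and the regularization, and slow variation of the remaining coefficients if $q>1$. Theorem 3.2 gives counterexamples at the critical level.

Our proof does not estimate $\|x_{n+1}-x_n\|$. It estimates local averages of the iterates on all dyadic time scales. Several ingredients are classical. Averaging the nonexpansiveness inequality comes from nonlinear ergodic theory [13]. Inequalities (3.7) and (3.8) are versions of the transportation formula and the Brøndsted–Rockafellar property for enlargements of monotone operators [14]. Replacing the contraction by a constant follows Suzuki [15], and blocks of unit step-size mass are standard in stochastic approximation [16].

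## 2 Preliminaries and formulations

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $P_K$ for the metric projection onto $K$, and $d(x,K)$ for the distance to $K$. The data are as follows:

- $S,T:C\to C$ are nonexpansive, and $Q:C\to C$ is a $\rho$-contraction with $\rho\in[0,1)$.
- $\Gamma:C\to C$ is $\zeta$-strictly pseudocontractive with $\zeta\in[0,1)$, that is,
$$\|\Gamma x-\Gamma y\|^2\le\|x-y\|^2+\zeta\|(I-\Gamma)x-(I-\Gamma)y\|^2 .$$
- $f$ is convex and differentiable, $0<\lambda<2/L$, and
$$L\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2\qquad(x,y\in C).$$

The last inequality is the form in which [1] uses the Lipschitz continuity of $\nabla f$. It holds whenever $f$ is convex on $H$ with an $L$-Lipschitz gradient [17]. For $\alpha\ge0$, put

$$G_\alpha=P_C\big(I-\lambda(\nabla f+\alpha I)\big),\qquad G=G_0,\qquad R=\zeta I+(1-\zeta)\Gamma,\qquad B=I-S .$$

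Clearly $\|G_\alpha x-Gx\|\le\lambda\alpha\|x\|$. We use the following standard facts.

**Proposition 2.1** (see [1, 2, 18])

(a) *The fixed point set of a nonexpansive self-mapping of $C$ is closed and convex. Moreover, $2\langle Bx-By,x-y\rangle\ge\|Bx-By\|^2$ on $C$.*

(b) *$R$ is nonexpansive and $\operatorname{Fix}(R)=\operatorname{Fix}(\Gamma)$.*

(c) *$G_\alpha$ is nonexpansive if $\lambda(\alpha+L)<2$. Also $\operatorname{Fix}(G)=\mathcal E$, and there is $c_G>0$ such that*
$$\|Gx-p\|^2\le\|x-p\|^2-c_G\|x-Gx\|^2\qquad(x\in C,\ p\in\mathcal E).$$

Let $F=\operatorname{Fix}(T)\cap\operatorname{Fix}(\Gamma)\cap\mathcal E$. The hierarchical problem is to find $\tilde x\in F$ with

$$\langle B\tilde x,x-\tilde x\rangle\ge0\qquad\text{for all }x\in F.\tag{2.1}$$

We assume that its solution set $\Omega=\operatorname{Fix}(P_FS)$ is nonempty, and we denote by $x^*$ the unique fixed point of $P_\Omega Q$. The algorithm of [1] is

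$$\begin{cases}y_n=\theta_nSx_n+(1-\theta_n)x_n,\\ z_n=\beta_nQy_n+(1-\beta_n)TG_{\alpha_n}y_n,\\ x_{n+1}=\sigma_nz_n+\gamma_nG_{\alpha_n}z_n+\delta_n\Gamma G_{\alpha_n}z_n.\end{cases}\tag{2.2}$$

Throughout, $\alpha_n\ge0$, $\beta_n,\theta_n\in(0,1)$, and $\sigma_n,\gamma_n,\delta_n\ge0$ satisfy

$$\sigma_n+\gamma_n+\delta_n=1,\qquad(\gamma_n+\delta_n)\zeta\le\gamma_n,\qquad\liminf_{n\to\infty}\sigma_n\delta_n>0 .$$

Put $\delta_n'=\delta_n/(1-\zeta)$, so that $\delta'_n\le1-\sigma_n$. Without regularization, the third step applies the nonexpansive mapping

$$W_n=\sigma_nI+(1-\sigma_n-\delta_n')G+\delta_n'RG .$$

Fix $0<\delta_*<\liminf\sigma_n\delta_n'$, and set

$$W_*=(1-\delta_*)I+\delta_*RG,\qquad T_n=W_nTG,\qquad T_*=W_*TG,$$
$$e(z)=\|z-Gz\|+\|z-RGz\| .$$

Thus $T_n$ is one step of (2.2) with $\alpha_n=\beta_n=\theta_n=0$. Both $\|W_nz-z\|$ and $\|W_*z-z\|$ are at most $e(z)$.

**Lemma 2.1** *There is $c>0$ such that, for all large $n$, all $z\in C$ and all $p\in F$,*
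$$\|W_nz-p\|^2\le\|W_*z-p\|^2\le\|z-p\|^2-2c\,e(z)^2 .$$

*Proof* Let $\Delta=\|z-p\|^2-\|RGz-p\|^2$. By Proposition 2.1, $\Delta\ge c_G\|z-Gz\|^2$. The identity for the squared norm of a convex combination gives

$$\|W_nz-p\|^2\le\|z-p\|^2-\delta_n'\Delta-\sigma_n\delta_n'\|z-RGz\|^2,$$
$$\|W_*z-p\|^2=\|z-p\|^2-\delta_*\Delta-\delta_*(1-\delta_*)\|z-RGz\|^2 .$$

Both inequalities follow. □

**Definition 2.1** Let $q\ge1$. The *error bound* $(\mathrm E_q)$ holds if there are $\kappa>0$ and $\varepsilon_0\in(0,1]$ such that, for all large $n$,

$$d(x,F)^q\le\kappa\|x-T_nx\|\qquad\text{for all }x\in C_0:=\{x\in C:\|x-x^*\|\le\varepsilon_0\}.$$

For $f=0$ and $\Gamma=I$, this is the usual local Hölder error bound for $T$. For $q=1$, it does not depend on the coefficients.

**Lemma 2.2** *Condition $(\mathrm E_1)$ holds if and only if, for some $\kappa'$ and all $x\in C$ near $x^*$,*
$$d(x,F)\le\kappa'\big(\|x-Tx\|+\|x-\Gamma x\|+\|x-Gx\|\big).\tag{2.3}$$
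*In this case, $(\mathrm E_1)$ also holds with $T_*$ in place of $T_n$.*

*Proof* We have $\|x-T_nx\|\le e(x)+\|x-TGx\|$, which is at most a constant multiple of the sum in (2.3). Hence $(\mathrm E_1)$ implies (2.3).

Conversely, let $W$ be $W_*$, or $W_n$ with $n$ large. Put $z=TGx$, $p=P_Fx$, $d=\|x-p\|$ and $w=\|x-Wz\|$. By Proposition 2.1(c) and Lemma 2.1,

$$c_G\|x-Gx\|^2+2c\,e(z)^2\le\|x-p\|^2-\|Wz-p\|^2\le2dw .$$

Moreover, $\|x-z\|\le w+e(z)$, $\|x-Tx\|\le\|x-z\|+\|x-Gx\|$, and

$$(1-\zeta)\|x-\Gamma x\|=\|x-Rx\|\le e(z)+2\|x-z\|+\|x-Gx\| .$$

So (2.3) gives $d\le M(w+\sqrt{dw})$, with $M$ independent of $x$ and $W$. Therefore $d\le(M^2+2M)w$. □

## 3 Main results

Suppose that $\sum\beta_n=\infty$. Put $n_0=0$, and let $n_{i+1}$ be the least integer for which the block $\mathcal I_i=\{n_i,\dots,n_{i+1}-1\}$ satisfies $\sum_{n\in\mathcal I_i}\beta_n\ge1$. This sum is then less than $2$. Define

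$$N_i=n_{i+1}-n_i,\qquad\tau_i=\max_{n\in\mathcal I_i}\theta_n,\qquad\mu_i=\frac1{N_i\tau_i},$$
$$v_i=\max_{n\in\mathcal I_i}|\theta_{n+1}-\theta_n|,\qquad u_i=\max_{n\in\mathcal I_i}\big(|\sigma_{n+1}-\sigma_n|+|\delta_{n+1}-\delta_n|\big).$$

The number $\mu_i$ is the blockwise version of $\beta_n/\theta_n$, and $\mu_i\le\max_{\mathcal I_i}\beta_n/\theta_n$. For $0<\mu<1$, let

$$\phi_q(\mu)=\begin{cases}\mu,&1\le q<2,\\ \mu/\log(1/\mu),&q=2,\\ \mu^{q-1},&q>2.\end{cases}$$

**Theorem 3.1** *In the setting of Section 2, let $\Omega\ne\emptyset$ and let $(\mathrm E_q)$ hold. Assume that:*

(C1) *$\sum\beta_n=\infty$, $\beta_{n+1}/\beta_n\to1$, $\theta_n\to0$, $\beta_n/\theta_n\to0$ and $\sum_{n\in\mathcal I_i}\alpha_n\to0$;*

(C2) *$\tau_i=o(\mu_i^q)$;*

(C3) *$v_i/\tau_i=o(\phi_q(\mu_i))$;*

(C4) *either $q=1$ or $u_i=o(\mu_i^{2q})$.*

*Then, for every $x_0\in C$, the sequences $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ of (2.2) converge strongly to $x^*=P_\Omega Qx^*$.*

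*Proof* The index $i$ is always taken large. The letter $M$ and the symbol $\lesssim$ refer to constants independent of $i$, of time indices, and of the scale $j$ introduced in Step 3.

**STEP 1. Reduction to one block.**

On each block, consider the auxiliary iteration with $\hat x_{n_i}=x^*$ and

$$\hat y_n=\hat x_n-\theta_nB\hat x_n,\qquad\hat z_n=\beta_nQx^*+(1-\beta_n)TG\hat y_n,\qquad\hat x_{n+1}=W_n\hat z_n .\tag{3.1}$$

It suffices to prove that

$$\max_{n_i\le n\le n_{i+1}}\|\hat x_n-x^*\|\to0\qquad(i\to\infty).\tag{3.2}$$

Indeed, (3.2) implies that $\hat y_n$ and $\hat z_n$ also tend to $x^*$, uniformly on the blocks. Proposition 2.1 gives

$$\|x_{n+1}-\hat x_{n+1}\|\le\big(1-(1-\rho)\beta_n\big)\|x_n-\hat x_n\|+\beta_n\|\hat y_n-x^*\|+M\alpha_n .$$

The last two terms have sum $o(1)$ over $\mathcal I_i$. Consequently,

$$\|x_{n_{i+1}}-x^*\|\le\exp(\rho-1)\|x_{n_i}-x^*\|+o(1),\qquad\max_{n\in\mathcal I_i}\|x_n-x^*\|\le\|x_{n_i}-x^*\|+o(1).$$

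Thus $x_n\to x^*$, and then $y_n,z_n\to x^*$ by (2.2).

From now on we consider only (3.1). We drop the hats and the subscript $i$, write $a=n_i$, and translate so that $x^*=0$. With $g=B(0)$, we have

$$\langle g,p\rangle\ge0\quad(p\in F),\qquad\langle Q(0),p\rangle\le0\quad(p\in\Omega).\tag{3.3}$$

**STEP 2. An energy inequality and a stopping index.**

Put $e_n=e(z_n)$ and

$$\mathcal H_n=\|x_n\|^2+\sum_{k=a}^{n-1}\big(c\,e_k^2+\theta_k\|Bx_k-g\|^2\big).$$

As long as $\|x_n\|\le1$, Proposition 2.1(a) and Lemma 2.1 give

$$\|y_n\|^2\le\|x_n\|^2-2\theta_n\langle g,x_n\rangle-\theta_n\|Bx_n-g\|^2+M\tau^2,$$
$$\|z_n\|^2\le\|y_n\|^2+2\beta_n\langle Q(0),z_n\rangle,\qquad\|x_{n+1}\|^2\le\|z_n\|^2-2c\,e_n^2 .$$

Since $\|z_n-x_{n+1}\|\le e_n$ and $\beta_n\le\tau$, Young's inequality yields

$$\mathcal H_{n+1}\le\mathcal H_n-2\theta_n\langle g,x_n\rangle+2\beta_n\langle Q(0),x_{n+1}\rangle+M\tau^2 .\tag{3.4}$$

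Suppose that (3.2) fails. Then, for some $\varepsilon\in(0,\varepsilon_0/2)$ and infinitely many blocks, there is a first index $b\in(a,a+N]$ with $\mathcal H_b>\varepsilon^2$. We keep only these blocks. By (3.4), $\mathcal H_b\le\varepsilon^2+M\tau$. Hence $x_a,\dots,x_b$ and $y_a,\dots,y_{b-1}$ lie in $C_0$, and

$$\sum_{n=a}^{b-1}\big(e_n^2+\theta_n\|Bx_n-g\|^2\big)\lesssim1 .\tag{3.5}$$

Extend the stopped sequences to $\mathbb Z$ as follows. Set $x_n=0$ for $n\notin[a,b]$, and set $y_n=x_n$, $e_n=0$ for $n\notin[a,b)$. Then $x_n,y_n\in C_0$ and $\|y_n-x_n\|\lesssim\tau$ for all $n$.

We choose reference mappings $U_n$, $n\in\mathbb Z$, in the following way.

- If $q=1$, put $U_n=T_*$ and $\iota=1$, and redefine $u=0$.
- If $q>1$, put $U_n=T_{n'}$ and $\iota=0$, where $n'$ is the integer in $[a,b)$ nearest to $n$.

Each $U_n$ is a nonexpansive self-mapping of $C_0$ that fixes $F$. It satisfies the error bound on $C_0$, by the proof of Lemma 2.2 if $q=1$. We claim that, for $n,k\in\mathbb Z$ and $p\in C_0$,

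$$\|x_{k+1}-U_np\|^2\le\|y_k-p\|^2+M\big(\omega_{n,k}+\iota\,e_k\,d(p,F)\big).\tag{3.6}$$

Here $\omega_{n,k}=\beta_k+u|k-n|$ for $a\le k<b$, $\omega_{n,b}=1$, and $\omega_{n,k}=0$ otherwise.

For $k\notin[a,b]$, this is the inequality $\|U_np\|\le\|p\|$. For $k=b$, it follows from boundedness. Let $a\le k<b$, and note that $\|z_k-TGp\|\le\|y_k-p\|+M\beta_k$. If $q>1$, the claim follows from this, the nonexpansiveness of $W_k$, and $\|T_kp-U_np\|\lesssim u|k-n|$. If $q=1$, put $w=T_*p$. Lemma 2.1 at the point $P_Fw$ gives

$$\|W_kz_k-w\|^2-\|W_*z_k-w\|^2\le2\langle W_kz_k-W_*z_k,P_Fw-w\rangle\le4e_k\,d(p,F).$$

Since $\|W_*z_k-w\|\le\|z_k-TGp\|$, (3.6) follows again.

**STEP 3. Pointwise estimates for local averages.**

Let $m_j=2^j$. Let $K_0$ be the unit mass at $0\in\mathbb Z$, and let $K_{j+1}$ be the convolution of $K_j$ with the uniform distribution on $\{-m_j,\dots,m_j\}$. Then $K_j$ is supported in $|h|<m_j$, and

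$$\sum_h|K_j(h)-K_j(h-1)|\le2/m_j .$$

Define

$$x_n^j=\sum_hK_j(h)x_{n+h},\qquad V_n^j(x)=\sum_hK_j(h)\|x_{n+h}-x_n^j\|^2,$$

and define $y_n^j$ and $V_n^j(y)$ in the same way. Put

$$d_n^j=d(y_n^j,F),\qquad o_n^j=\operatorname{diam}\{x_k^j:|k-n|\le m_j\}.$$

Averaging (3.6) with the weights $K_j(k-n)$ gives

$$\|x_{n+1}^j-U_np\|^2\le\|y_n^j-p\|^2+\epsilon_n^j\qquad\text{if }p\in C_0\text{ and }d(p,F)\le d_n^j,\tag{3.7}$$

where

$$\epsilon_n^j=V_n^j(y)-V_{n+1}^j(x)+M\sum_hK_j(h)\big(\omega_{n,n+h}+\iota\,e_{n+h}\,d_n^j\big).$$

The choice $p=y_n^j$ shows that $\epsilon_n^j\ge0$. We now prove that

$$d_n^j\lesssim\big(\|x_{n+1}^j-x_n^j\|+\tau\big)^{1/q}+(\epsilon_n^j)^{1/(q+1)},\tag{3.8}$$

$$o_n^j\lesssim d_{n-m_j}^j+m_j\tau+\Big(\sum_{|h|\le m_j}\epsilon_{n+h}^j\Big)^{1/2}.\tag{3.9}$$

For (3.8), put $w=y_n^j-x_{n+1}^j$. Take any $\eta>\max\{\|w\|^{1/q},(\epsilon_n^j)^{1/(q+1)}\}$, and put $t=\eta^{1-q}$. Let $p\in C_0$ be the fixed point of the contraction $p\mapsto(y_n^j+tU_np)/(1+t)$, and let $\xi=p-U_np$. Then $y_n^j-p=t\xi$. Also $\|p-p'\|\le\|y_n^j-p'\|$ for every $p'\in F$, so (3.7) applies. It reads

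$$\|t\xi+\xi-w\|^2\le\|t\xi\|^2+\epsilon_n^j .$$

Hence $2t\langle\xi,\xi-w\rangle\le\epsilon_n^j$, and $\|\xi\|\le\|w\|+(\epsilon_n^j/t)^{1/2}\le2\eta^q$. The error bound at $p$ gives

$$d_n^j\le t\|\xi\|+M\|\xi\|^{1/q}\lesssim\eta .$$

This proves (3.8).

For (3.9), take $p=P_Fy_{n-m_j}^j\in C_0$. By (3.7), for every $k$,

$$\|x_{k+1}^j-p\|^2\le\big(\|x_k^j-p\|+M\tau\big)^2+\epsilon_k^j .$$

Iterate this from $k=n-m_j$, using $\big((A+\sqrt E)^2+\epsilon\big)^{1/2}\le A+\sqrt{E+\epsilon}$ for $A,E,\epsilon\ge0$. This gives (3.9).

We also need two relations between different scales. First,

$$\|x_{n+1}^{j+1}-x_n^{j+1}\|=\frac{\|x_{n+m_j+1}^j-x_{n-m_j}^j\|}{2m_j+1}\le\frac{o_n^j+o_{n+1}^j}{2m_j}.\tag{3.10}$$

Second, there are finitely supported sequences $\Pi^j$ with

$$x_n-x_n^j=\Pi_{n+1}^j-\Pi_n^j,\qquad\|\Pi_n^j\|\le\sum_{l<j}m_l\,o_n^l\le2m_j .\tag{3.11}$$

Indeed, one may take

$$\Pi_n^j=-\sum_{l<j}\frac1{2m_l+1}\sum_{h=1}^{m_l}\sum_{k=0}^{h-1}\big(x_{n+k}^l-x_{n+k-h}^l\big),$$

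because the forward difference in $n$ of the innermost sum is $x_{n+h}^l-2x_n^l+x_{n-h}^l$.

**STEP 4. Induction over the scales.**

Put $\Lambda(r)=r/\phi_q(r)$. Conditions (C2) and (C3) give $1/N=\tau\mu=o(\mu^{q+1})$ and $Nv\Lambda(\mu)\to0$. For small $\mu$ and $0<\eta<1$, we have $\Lambda(\eta\mu)\le\eta^{-q}\Lambda(\mu)$. Taking $r=\eta_i\mu_i$ with $\eta_i\to0$ slowly enough, we obtain

$$r=o(\mu),\qquad\tau\le r^q,\qquad1/N\le r^{q+1},\qquad u\le r^{2q},\qquad Nv\Lambda(r)\to0 .\tag{3.12}$$

Let $\nu=1/(q-1)$ if $q>1$, and let $\nu=2$ if $q=1$. Put $\ell_j=m_j^{-\nu}$, and let $J$ be the largest integer with $\ell_J\ge r$. Then $J\to\infty$, $\ell_J\lesssim r$ and $m_J\le N$. Since $q\nu>1$, we have

$$m_j\tau\le m_jr^q\le m_j\ell_j^q=m_j^{-(q\nu-1)}\le1\qquad(j\le J).\tag{3.13}$$

For $j\le J$, the sequences of Step 3 vanish outside a common interval of length $O(N)$. Define

$$D_j^2=\frac1N\sum_n(d_n^j)^2,\qquad O_j^2=\frac1N\sum_n(o_n^j)^2,\qquad E_j=\frac1N\sum_n\epsilon_n^j,\qquad Z_j=\sum_{l<j}m_lO_l .$$

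By (3.8)–(3.10) and Hölder's inequality on that interval,

$$O_j\lesssim D_j+m_j\tau+\sqrt{m_jE_j},\qquad D_{j+1}\lesssim(O_j/m_j+\tau)^{1/q}+E_{j+1}^{1/(q+1)},\tag{3.14}$$

for $j\le J$ and $j<J$, respectively. By (3.11), $\sum_n\|\Pi_n^j\|\lesssim NZ_j$.

Next we estimate $E_j$. After a shift of the index, its variance terms sum to $\sum_n(V_n^j(y)-V_n^j(x))$. A summand vanishes if $[n-m_j,n+m_j]$ is disjoint from $[a,b)$. There are $O(m_j)$ indices for which this interval meets $[a,b)$ without being contained in it, and each contributes $O(\tau)$. For the remaining indices, the monotonicity of $B$ gives

$$\begin{aligned}V_n^j(y)&\le\sum_hK_j(h)\|y_{n+h}-x_n^j\|^2\\&\le V_n^j(x)-2\Big\langle Bx_n^j,\sum_hK_j(h)\theta_{n+h}(x_{n+h}-x_n^j)\Big\rangle+M\tau^2 .\end{aligned}$$

The last sum is unchanged if $K_j(h)\theta_{n+h}$ is replaced by $c_h=K_j(h)(\theta_{n+h}-\theta_n)$. By (3.11), it therefore equals

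$$\sum_h(c_{h-1}-c_h)\Pi_{n+h}^j+\sum_hc_h(x_{n+h}^j-x_n^j).$$

Both sums vanish if $j=0$. For $j\ge1$, we have

$$|c_h-c_{h-1}|\le v\big(K_j(h)+m_j|K_j(h)-K_j(h-1)|\big).$$

The right-hand side is independent of $n$ and has sum at most $3v$. So the norms of the first sum add up, over $n$, to $O(vNZ_j)$. The second sum has norm at most

$$vm_j\sum_{|k-n|\le m_j}\|x_{k+1}^j-x_k^j\| .$$

By (3.10), these bounds add up to $O(vNm_jO_{j-1})$, which is also $O(vNZ_j)$.

For the other terms of $E_j$, we use $\sum_{n=a}^{b-1}\beta_n<2$, (3.5) and the Cauchy–Schwarz inequality. Altogether,

$$E_j\lesssim\frac{1+m_j\tau}N+\tau^2+um_j+\frac{\iota D_j}{\sqrt N}+vZ_j\lesssim r^q(r+D_j)+vZ_j .\tag{3.15}$$

The last inequality uses (3.12), (3.13), and $m_j\le r^{1-q}$ when $q>1$.

We claim that

$$D_j\lesssim\ell_j,\qquad E_j\lesssim r^q\ell_j,\qquad Z_j\lesssim\Lambda(r)\qquad(0\le j\le J).\tag{3.16}$$

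Suppose that $vZ_j\le r^{q+1}$ for some $j\le J$. This is true for $j=0$. Since $Z_l$ is nondecreasing in $l$, (3.14) and (3.15) give

$$E_l\lesssim r^q(r+D_l),\qquad O_l\lesssim D_l+r+m_lr^q\qquad(l\le j).$$

For $l<j$, insert these bounds in the second inequality of (3.14). Young's inequality absorbs the occurrence of $D_{l+1}$ on the right, and we get

$$D_{l+1}+r\lesssim\Big(\frac{D_l+r}{m_l}\Big)^{1/q}+r .$$

The numbers $s_l=(D_l+r)/\ell_l$ thus satisfy $s_0\lesssim1$ and

$$s_{l+1}\le M(s_l^{1/q}+1)\quad\text{if }q>1,\qquad s_{l+1}\le M(2^{-l}s_l+1)\quad\text{if }q=1 .$$

In either case they are bounded, independently of $i$ and $j$. It follows that

$$Z_{j+1}\lesssim\sum_{l\le J}\big(m_l^{1-\nu}+m_l^2r^q\big)\lesssim\Lambda(r).$$

To check the last bound for $q=1$, use $m_J^2r\le1$. For $q>1$, (3.13) gives $m_l^2r^q\le m_l^{1-\nu}$. The sum $\sum_{l\le J}m_l^{1-\nu}$ is $O(1)$, $O(\log(1/r))$ or $O(r^{2-q})$ according as $q<2$, $q=2$ or $q>2$.

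By (3.12), $vZ_{j+1}=o(1/N)$ uniformly in $j$. Hence $vZ_{j+1}\le r^{q+1}$ for large $i$. The induction continues up to $J$ and proves (3.16).

**STEP 5. Replacing the iterates by feasible points.**

In Steps 5 and 6, sums over $n$ run over $a\le n<b$. Put $p_n=P_Fy_n^J$. We show that, in norm,

$$\sum_n\theta_n(x_n-p_n)\to0,\qquad\sum_n\beta_n(x_n-p_n)\to0,\qquad\sum_n\beta_n(x_{n+1}-x_n)\to0 .\tag{3.17}$$

By (3.16) and (3.12),

$$\tau\sum_n\|x_n^J-p_n\|\lesssim N\tau(D_J+\tau)\lesssim r/\mu\to0 .\tag{3.18}$$

Summation by parts in (3.11), with (3.12), (3.13) and (3.16), gives

$$\Big\|\sum_n\theta_n(x_n-x_n^J)\Big\|\lesssim NvZ_J+\tau m_J\to0 .$$

This proves the first assertion.

By (C1), $\max_n\beta_n\to0$ and $\sum_n|\beta_{n+1}-\beta_n|\to0$. Summation by parts proves the third assertion. It also shows that $\sum_n\beta_n(x_n-x_n^j)\to0$ for each fixed $j$.

It remains to pass from $x^j$ to $x^J$. For $l\le J$, put $\Sigma_n^l=\sum_{|h|\le m_l}\epsilon_{n+h}^l$. Since $\beta_n\le\tau$ and $r\le\min\{\mu,\ell_l\}$, (3.16) gives

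$$\sum_n\beta_n\Sigma_n^l\lesssim\tau m_lNE_l\lesssim\frac{m_lr^q\ell_l}{\mu}\le m_l\ell_l^q=m_l^{-(q\nu-1)} .$$

Also $\|x_{n+1}^l-x_n^l\|+\tau\le3/m_l$. Hence (3.8) and (3.9) give

$$o_n^l\lesssim m_l^{-1/q}+m_l\tau+(\Sigma_n^l)^{1/(q+1)}+(\Sigma_n^l)^{1/2}.$$

We have $\|x_n^l-x_n^{l+1}\|\le o_n^l$. By Hölder's inequality and (3.13), it follows that

$$\sum_n\beta_n\|x_n^j-x_n^J\|\lesssim\sum_{l\ge j}\Big(m_l^{-1/q}+m_l^{-(q\nu-1)/(q+1)}\Big).$$

The right-hand side is independent of $i$ and tends to $0$ as $j\to\infty$. Together with (3.18), this proves the second assertion.

**STEP 6. The contradiction.**

Sum (3.4), and use (3.17) and $N\tau^2=\tau/\mu\to0$. We obtain

$$\varepsilon^2+2\sum_n\theta_n\langle g,p_n\rangle\le2\sum_n\beta_n\langle Q(0),x_n\rangle+o(1).\tag{3.19}$$

Each $\langle g,p_n\rangle$ is nonnegative by (3.3). Therefore $\sum_n\beta_n$ stays away from $0$, and $\sum_n\theta_n\langle g,p_n\rangle$ is bounded. Using $\beta_n/\theta_n\to0$ and (3.5), we get

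$$\sum_n\beta_n\langle g,p_n\rangle\to0,\qquad\sum_n\beta_n\|Bx_n-g\|^2\to0 .\tag{3.20}$$

Along a subsequence of blocks, $\sum_n\beta_nx_n/\sum_n\beta_n\rightharpoonup\tilde x$. By (3.17), the corresponding means of the $p_n$ have the same weak limit. Thus $\tilde x\in F$, and $\langle g,\tilde x\rangle=0$ by (3.20). Average the inequality

$$\|Bx_n-B\tilde x\|^2\le2\langle Bx_n-B\tilde x,x_n-\tilde x\rangle$$

with the same weights. By (3.20), the limit is $\|g-B\tilde x\|^2\le0$. Consequently,

$$\langle B\tilde x,p-\tilde x\rangle=\langle g,p\rangle\ge0\qquad(p\in F),$$

so $\tilde x\in\Omega$. By (3.3), the right-hand side of (3.19) has nonpositive upper limit along the subsequence. This contradicts $\varepsilon>0$ and proves (3.2). □

**Remark 3.1** Theorem 3.1 with $q=1$ contains [1, Theorem 3.2]. The hypotheses of that theorem give $\Omega\ne\emptyset$, by [1, Theorem 3.1], and they imply (C1). Its error bound $\|x-TGx\|\ge k\,d(x,F)$ implies (2.3). Its condition $|1-\theta_{n-1}/\theta_n|=o(\beta_n)$ gives $\theta_n/\tau_i\to1$ uniformly on $\mathcal I_i$, and also $v_i=o(\tau_i^2)$. Its condition $\theta_n^2=o(\beta_n)$ then gives $N_i\tau_i^2\to0$, which is (C2). Finally, $v_i/\tau_i=o(\tau_i)=o(\mu_i)$, which is (C3).

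For parameters of power order, the hypotheses take a pointwise form. We write $a_n\asymp b_n$ if $a_n/b_n$ eventually stays between two positive constants.

**Corollary 3.1** *In the setting of Section 2, let $\Omega\ne\emptyset$, let $(\mathrm E_q)$ hold, and let*
$$0<t<s\le1,\qquad s<t(1+1/q).\tag{3.21}$$
*Assume that $\beta_n\asymp n^{-s}$, $\beta_{n+1}/\beta_n\to1$, $\theta_n\asymp n^{-t}$, and that either $\sum\alpha_n<\infty$ or $\alpha_n=o(\beta_n)$. If $q>1$, assume also that $|\sigma_{n+1}-\sigma_n|+|\delta_{n+1}-\delta_n|=o(n^{-2q(s-t)})$. If*
$$|\theta_{n+1}/\theta_n-1|=o\big(\phi_q(\beta_n/\theta_n)\big),$$
*then $x_n,y_n,z_n\to x^*$. For $q<2$, the last condition is simply $|\theta_{n+1}-\theta_n|=o(\beta_n)$.*

*Proof* We have $n_{i+1}\asymp n_i$, $N_i\asymp n_i^s$, $\tau_i\asymp n_i^{-t}$ and $\mu_i\asymp n_i^{t-s}$. Conditions (C1)–(C4) follow. □

**Remark 3.2** Under (3.21), the following choices for large $n$ satisfy the conditions on $\beta_n$ and $\theta_n$:

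$$\beta_n=n^{-s},\qquad\theta_n=n^{-t}\big(2+\sin(n^\omega)\big),\qquad0<\omega<1-(s-t)\max\{1,q-1\}.$$

Condition (1.2) would require $\omega<1-s$.

The next theorem shows that the exponent $\max\{1,q-1\}$ is optimal throughout the range (3.21).

**Theorem 3.2** *Let $q\ge1$, and let $s,t$ satisfy (3.21). Take $\alpha_n=0$, $\sigma_n=\frac12$, $\gamma_n=\delta_n=\frac14$, and $\beta_n=n^{-s}$ for large $n$. There are a sequence $\theta_n\asymp n^{-t}$ with*
$$|\theta_{n+1}/\theta_n-1|=O\big((\beta_n/\theta_n)^{\max\{1,q-1\}}\big)\tag{3.22}$$
*and a problem with $\Omega\ne\emptyset$ and $(\mathrm E_q)$ for which no sequence $\{x_n\}$ generated by (2.2) converges to $x^*$. One can take $H=\mathbb R$ if $q\le2$, and $H=\mathbb R^3$ if $q>2$.*

*Proof* In both cases, $C=H$, $f=0$, $\Gamma=I$ and $\zeta=0$. Thus $T_n=T$. The local notation of the preceding proof is no longer in force.

For $q\le2$, we use the familiar test of alternating coefficients against a reflection. Take

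$$Tx=-x,\qquad Sx=x+1,\qquad Q=0,\qquad\theta_n=2n^{-t}+(-1)^nn^{-s}\quad\text{for large }n.$$

Then $F=\Omega=\{0\}$, and $(\mathrm E_q)$ and (3.22) hold. If $x_n\to0$, then $w_n=(-1)^nx_n$ satisfies

$$w_{n+1}-w_n=2(-1)^nn^{-t}+\beta_n(1+o(1)).$$

This forces $w_n\to\infty$, a contradiction.

Now let $q>2$. We identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$ and write its points as $(\xi,w)$. The mapping $T$ will rotate $w$ ever more slowly near the axis. The parameter $\theta_n$ will resonate with these rotations, and narrow cones will turn the resonance into a drift along the axis.

**STEP 1. The parameters.**

For a rapidly increasing sequence of large integers $a_j$, put

$$\vartheta_j=a_j^{-t},\qquad r_j=a_j^{t-s},\qquad N_j=a_j^s,\qquad\omega_j=r_j^{q-1},\qquad\psi_j=2\arctan\omega_j .$$

We require $a_{j+1}>2a_j$ and $r_{j+1}\le\vartheta_j^2/10$. By (3.21),

$$N_j\vartheta_jr_j=1,\qquad\vartheta_j=o(\omega_jr_j),\qquad N_j\psi_j\to\infty,\qquad r_{j+1}\le r_j/10 .$$

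Hence there is an integer $b_j$ with $N_j/2\le b_j-a_j\le N_j$ and $|\sin(\psi_j(b_j-a_j))|\le\psi_j$. Define

$$\theta_n=2n^{-t}+\tfrac12\vartheta_j\sin\big(\psi_j(n-a_j)\big)\qquad(a_j\le n<b_j),$$

and put $\theta_n=2n^{-t}$ for all other large $n$. Then $n^{-t}\le\theta_n\le3n^{-t}$. Since $(q-1)(s-t)<1$, (3.22) holds. Summation by parts and the formula for a geometric sum give

$$\Big|\sum_{n=a_j}^{b_j-1}\theta_ne^{\mathrm i\psi_j(n-a_j)}\Big|=\tfrac14\vartheta_j(b_j-a_j)+O(\vartheta_j/\psi_j)\ge\big(\tfrac18-o(1)\big)N_j\vartheta_j .\tag{3.23}$$

**STEP 2. The mappings.**

For $\varrho\ge0$, let

$$\chi_1(\varrho)=3\min\{2,(\varrho-1)_+\},\qquad\chi_2(\varrho)=\min\{1,(\varrho-2)_+\}.$$

Define $\Phi(0)=0$ and

$$\Phi(w)=\Big(\frac{\chi_1(|w|)}{|w|}+\mathrm i\,\chi_2(|w|)\Big)w .$$

This mapping is Lipschitz, vanishes for $|w|\le1$, and satisfies $|\Phi(w)-\mathrm iw|\le9$. In the polar frame, the symmetric part of its derivative is almost everywhere

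$$\begin{pmatrix}\chi_1'&\varrho\chi_2'/2\\ \varrho\chi_2'/2&\chi_1/\varrho\end{pmatrix},\qquad\varrho=|w| .$$

The diagonal entries are nonnegative, and the other entries vanish unless $2<\varrho<3$. On that annulus, the determinant is at least $9/2-9/4$. Thus $\Phi$ is monotone.

Put $\ell_k=10r_{k+1}$ and $K_k=\{(\xi,w):|w|\le r_k\xi\}$. Define

$$A(\xi,w)=\sum_{k\ge1}\omega_k\Big[\big(0,\ell_k\Phi(w/\ell_k)\big)+(I-P_{K_k})(\xi,w)\Big].$$

The brackets are monotone and uniformly Lipschitz, and they vanish at $(1,0)$. Since $\sum\omega_k<\infty$, $A$ is monotone and Lipschitz. Therefore $T=2(I+A)^{-1}-I$ is defined everywhere and nonexpansive. It maps $p+Ap$ to $p-Ap$.

We mark the two components of a vector by the superscripts $\xi$ and $w$. The $w$-component of $(I-P_{K_k})(\xi,w)$ is a nonnegative multiple of $w$. For $\xi\ge0$ and $w\ne0$,

$$(I-P_{K_k})(\xi,w)=\frac{(|w|-r_k\xi)_+}{1+r_k^2}\Big(-r_k,\frac w{|w|}\Big).\tag{3.24}$$

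Considering the component of $A^w$ in the direction $\mathrm iw$, we find that

$$\|A(\xi,w)\|\ge\omega_k|w|\qquad\text{whenever }|w|\ge30r_{k+1}.$$

It follows that $F=A^{-1}(0)=[0,\infty)\times\{0\}$. If $30r_{k+1}\le|w|\le30r_k$, then $\|A(\xi,w)\|\ge30^{1-q}|w|^q$. If $x=p+Ap$ is near $(1,0)$, so is $p$, and

$$d(x,F)\le d(p,F)+\|Ap\|\le M\|Ap\|^{1/q}\le M\|x-Tx\|^{1/q}.$$

Take $Sx=x+(0,1)$ and $Q\equiv(1,0)$. Then $\Omega=F$, $x^*=(1,0)$, and $(\mathrm E_q)$ holds.

**STEP 3. Failure of convergence.**

Suppose that some trajectory converges to $x^*$. Each step of (2.2) is nonexpansive. Hence the trajectory restarted from $x^*$ at time $a_j$ stays within $o(1)$ of $x^*$, uniformly in time, as $j\to\infty$. Denote the restarted trajectory by $(\xi_n,w_n)$, drop the subscript $j$, and let $a\le n<b$.

We have $y_n=(\xi_n,w_n+\theta_n)$. Put $p_n=(I+A)^{-1}y_n$, so that $p_n^\xi=1+o(1)$, and let

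$$h_n=\omega\,\frac{(|p_n^w|-rp_n^\xi)_+}{1+r^2}.$$

Every term of $A^w$ has a nonnegative radial component. Therefore $|p_n^w|\le|y_n^w|$, and

$$|y_n^w|^2-|(Ty_n)^w|^2=4\operatorname{Re}\big(\overline{p_n^w}\,A^wp_n\big)\ge4|p_n^w|h_n .\tag{3.25}$$

We show by induction that $|w_n|\le4r$, starting from $w_a=0$. If this holds for $n$, then $|p_n^w|\le|y_n^w|\le5r$. The terms of $Ap_n$ with $k<j$ then vanish, and those with $k>j$ have total norm $O(\vartheta^2)$. By $|\Phi(w)-\mathrm iw|\le9$ and (3.24),

$$A^wp_n=\mathrm i\omega p_n^w+\eta_n,\qquad|\eta_n|\le h_n+O(\vartheta^2).\tag{3.26}$$

In particular, $|y_n^w-p_n^w|=o(r)$. If $|y_n^w|\le4r$, then (3.25) gives $|w_{n+1}|\le4r$. Otherwise $|p_n^w|\ge3r$ and $h_n\ge\omega r$. Since $\vartheta=o(\omega r)$, (3.25) then gives

$$|w_{n+1}|^2\le(4r+3\vartheta)^2-12\omega r^2\le16r^2 .$$

This completes the induction.

Since $(1-\mathrm i\omega)/(1+\mathrm i\omega)=e^{-\mathrm i\psi}$, (3.26) yields

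$$(Ty_n)^w=e^{-\mathrm i\psi}(y_n^w-\eta_n)-\eta_n .$$

Using $w_{n+1}=(1-\beta_n)(Ty_n)^w$, we obtain, uniformly in $n$,

$$\big|w_{n+1}-e^{-\mathrm i\psi}(w_n+\theta_n)\big|\le2h_n+o(\vartheta).$$

Multiply the expression inside the modulus by $e^{\mathrm i\psi(n+1-a)}$ and sum over $n$. The terms containing $w_n$ telescope, and (3.23) gives

$$\sum_{n=a}^{b-1}h_n\ge\big(\tfrac1{16}-o(1)\big)N\vartheta .$$

Finally, (3.24) shows that $(Ty_n)^\xi\ge\xi_n+2rh_n$. As $\beta_n\le\frac12$, it follows that

$$\xi_{n+1}\ge\xi_n+rh_n-\beta_n|\xi_n-1| .$$

Now $\sum_{n=a}^{b-1}\beta_n\le1$ and $N\vartheta r=1$, so $\xi_b\ge1+\frac1{16}-o(1)$. This contradicts $\xi_b=1+o(1)$. □

**Remark 3.3** Theorems 3.1 and 3.2 go beyond [1, Theorem 3.2] in the following respects.

(a) For parameters of power order and $q<2$, the permitted increments of $\theta_n$ are $o(\beta_n)$. This compares with $o(\beta_n\theta_n^2)$ in [1] and $o(\beta_n\theta_n)$ in (1.2).

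(b) Local error bounds of every order $q\ge1$ are allowed. For every $q\ne2$, the symbol $o$ in (C3) cannot be replaced by $O$.

(c) For $q=1$, the coefficients $\sigma_n,\gamma_n,\delta_n$ may vary arbitrarily within the constraints of Section 2. No variation condition is imposed on $\alpha_n$ for any $q$.

(d) Neither boundedness of the iterates nor $\|x_n-z_n\|=o(\theta_n)$ is assumed. The latter fails in very simple cases. On $\mathbb R$, take $f=0$, $Tx=x/2$, $\Gamma=Q=0$ and $S\equiv1$. Let $\alpha_n=0$, $\sigma_n=\frac12$, $\gamma_n=\delta_n=\frac14$, and let $\beta_n=n^{-1/2}$, $\theta_n=n^{-1/3}$ for large $n$. Then $x_n/\theta_n\to\frac35$ and $z_n/\theta_n\to\frac45$, while Corollary 3.1 applies.

For $q=2$, a logarithmic factor separates the two theorems, and we have not decided whether it is needed. We do not claim that (C4) is optimal for $q>1$.
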